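# Sharp Adaptivity Gaps for Hotspot Sampling with Mobile Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

In hotspot sampling, a robot moves through an unknown Gaussian field and tries to visit as many locations above a high threshold as it can. If a fraction $p$ of the locations are hot, a path planned in advance finds $p$ of them per step. The known bound on the adaptivity gap of this problem allows an adaptive robot to do $1/p$ times better on a large domain.

In this paper, we determine the gap for rare hotspots. In the plane it is asymptotic to $\ell\ln\ln(1/p)$ for a Matérn kernel with length scale $\ell$, and to $2\ell\sqrt{\ln\ln(1/p)}$ for a squared exponential kernel. These are cases of one formula, with its exact constant, for rapidly decaying kernels in every dimension $d\ge2$. For polynomially decaying kernels the gap is a power of $\ln(1/p)$, and we find the exponent, which has up to three regimes. For Matérn kernels we also give a formula that is uniform in the grid resolution and interpolates between the double logarithm and $1/p$. The upper bounds apply to communicating teams with perfect sensors. They are attained by simple policies that use noisy sensors and no communication.

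## 1 Introduction

Environmental monitoring often concerns the few places where a field is unusually high. Singh, Krause and Kaiser [2009] model this task with a Gaussian prior on a grid and a utility that counts the critical locations visited. They analyze their replanning algorithm, NAIVE, through the *adaptivity gap*, the ratio between the best adaptive and the best nonadaptive utility. Their Proposition 6 bounds the gap by the expected largest factor by which observing the whole field raises the probability that a location is critical. As the domain grows, this bound tends to the trivial value $1/p$. We ask what the gap really is, and which features of the field determine it.

Later work does not appear to answer this question. For independent variables, monotone submodular utilities have constant adaptivity gap [Gupta *et al.*, 2017], and the tight constant is 2 [Bradac *et al.*, 2019]. In hotspot sampling, however, the entire gain comes from dependence. The extension to dependent variables by Tang [2019] uses a worst-case ratio of conditional expectations, which degenerates for correlated Gaussians. Entropy-based objectives have no gap when the kernel is known [Krause and Guestrin, 2007; Low *et al.*, 2009]. Active search [Garnett *et al.*, 2012] has the counting utility without travel costs. Wüthrich *et al.* [2021] bound the regret of Gaussian process optimization on large domains in the worst case over covariances. Ma and Karaman [2017] study a vehicle that sees independent rewards within a prescribed range. Our robot senses only the location it occupies, so any effective range must arise from the correlations.

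Our contributions are:

- An upper bound for Gaussian priors that counts the locations whose posterior mean ever rises slightly. It gives a gap of $O(\ln(1/p))$ for every nondegenerate prior with square-summable correlations.
- The gap up to a factor $1+o(1)$ for rapidly decaying kernels.
- The gap up to a constant factor for polynomially decaying kernels, except at two critical exponents, where a power of $\ln\ln(1/p)$ remains.
- A formula for Matérn kernels, uniform in the grid resolution, that identifies when the bound $1/p$ is tight.
- The same results for any number of robots.

## 2 Problem statement

The locations form the grid $\mathbb Z^d$, $d\ge2$, with Euclidean norm $|\cdot|$. The field $(X_v)$ is centered Gaussian with covariance $K(v-w)=\kappa(|v-w|)$, where

$$\kappa(r)=\int e^{-tr^2}\mu(dt)\tag{1}$$

for a probability measure $\mu$ on $(0,\infty)$. These are the continuous isotropic correlation functions that are valid in all dimensions and vanish at infinity [Schoenberg, 1938]. They include the squared exponential, Matérn and rational quadratic kernels [Rasmussen and Williams, 2006].

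A location $v$ is *hot* if $X_v>u$. This has probability $p=\bar\Phi(u)$, where $\bar\Phi$ is the standard normal tail. Unless stated otherwise, asymptotics refer to $u\to\infty$, so $u^2\sim2\ln(1/p)$.

A robot visits locations $s_1=0,s_2,\dots,s_B$, with consecutive locations equal or adjacent. It may finish anywhere. Each visit to $s$ returns $X_s$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is fixed. A policy $\pi$ chooses each move from the earlier observations. Its utility $U(\pi)$ is the expected number of distinct hot locations visited.

Every self-avoiding path is an optimal nonadaptive policy, with utility $Bp$. The adaptivity gap is therefore

$$G=\sup_\pi\frac{U(\pi)}{Bp}\in[1,1/p].$$

We write $\omega$ for the volume of the unit ball in $\mathbb R^{d-1}$. Thus $\omega=2$ in the plane.

## 3 Structure in hotspot sampling

For upper bounds it suffices to consider deterministic policies with noiseless sensors: a policy can simulate the noise, and we can condition on its random seed. Let $M_t(v)$ be the posterior mean of $X_v$ after $t$ distinct locations have been observed. By revealing each observation gradually, we extend $M_t(v)$ to a continuous martingale.

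Before a hot location can be visited, its posterior mean must pass $1/u$. At that moment, its probability of being hot is still $O(p)$. This gives the following bound, which needs neither stationarity nor a movement constraint.

**Proposition 1.** *Let $X$ be a centered Gaussian field on a countable set, with unit variances and nonsingular finite covariance matrices. For every deterministic noiseless policy with a finite budget, all $u\ge1$ and all $0<\eta\le1$,*

$$U(\pi)\le e^{2\eta}\,p\sum_v P\Big(\sup_t M_t(v)\ge\eta/u\Big).$$

One observation can move only a limited number of posterior means this far.

**Proposition 2.** *Suppose in addition that all finite covariance matrices have eigenvalues at least $\lambda>0$, and that $\sum_v\operatorname{Cov}(X_s,X_v)^2\le\Lambda$ for all $s$. Then every policy with $N$ observations satisfies*

$$U(\pi)\le15\,(\Lambda/\lambda)\,Np\ln(1/p).$$

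On the grid, the need to travel restricts the count further. Proofs of all statements are in the Appendix.

## 4 Single robot hotspot sampling

Given that $v$ is hot, the field resembles a fresh sample plus the bump $uK(\cdot-v)$. Our policies detect the outskirts of this bump and then search for its top.

### 4.1 Rapidly decaying correlations

We first describe a subroutine, HOME, which is a form of pattern search [Hooke and Jeeves, 1961]. Fix $A\ge1$ such that $\kappa(Ar)\le\kappa(r)/2$ for all $r\ge1$. Such an $A$ exists under the hypotheses of Theorems 3 and 4. Put $\rho=2(A+1)\sqrt d$.

A *level-$j$ cell* is a set $2^jz+\{0,\dots,2^j-1\}^d$ with $z\in\mathbb Z^d$. Fix nonempty sets $\mathcal P_j\subseteq\{0,\dots,2^j-1\}^d$. To *probe* a cell is to average one observation from each location of $2^jz+\mathcal P_j$. By default, $\mathcal P_j$ is an axis-parallel segment of $2^j$ locations.

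> **Algorithm 1: HOME($J$)**
>
> 1. Let $x$ be the current location.
> 2. For $j=J,\dots,0$: probe every level-$j$ cell that has a location within $\rho2^j$ of $x$, and reset $x$ to any location of the cell with the largest average.
> 3. Return to the starting location.

Call $\kappa$ *rapidly decaying* if $\kappa(ar)/\kappa(r)\to0$ as $r\to\infty$ for every $a>1$. Define the *detection radius* $R$ as the largest solution of

$$u^2R\,\kappa(R)^2=1.$$

For a small $\varepsilon>0$, the policy PATROL repeats two steps until its budget is spent:

1. Walk through the next $\lceil\varepsilon R\rceil$ locations of the first coordinate axis, and average one observation from each.
2. If the average exceeds $u\kappa((1-\varepsilon)R)/4$, run HOME($J$) with the least $J$ such that $\rho2^J\ge R$.

Triggering a local search from a fixed survey is the idea of adaptive cluster sampling [Thompson, 1990]. Here it is asymptotically optimal among all policies.

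**Theorem 3.** *Let $\kappa$ be rapidly decaying. If $u\to\infty$ and $B/R\to\infty$, then*

$$G=(1+o(1))\,\omega R^{d-1}.$$

*PATROL attains this value when $\varepsilon\to0$ sufficiently slowly.*

In the language of search theory [Koopman, 1956], the point sensor has *sweep width* $\omega R^{d-1}$. This width does not depend on $\sigma$.

### 4.2 Polynomially decaying correlations

When correlations decay slowly, an observation carries a little information about very distant locations, and all scales must be controlled together.

**Theorem 4.** *Let $\kappa(r)=\Theta(r^{-\alpha})$ as $r\to\infty$, where $\alpha>0$, and let $B\ge u^{2\max(1,1/\alpha)}$. Then $G=\Theta\big((\ln(1/p))^{\beta}\big)$, where*

$$\beta=\begin{cases}(d-1)/\alpha,&\alpha<1,\\ (d-\alpha)/\alpha,&1<\alpha<d/2,\\ (d-1)/(2\alpha-1),&\alpha>d/2.\end{cases}$$

*For $\alpha\in\{1,d/2\}$ the adjacent formulas agree, and the estimate holds up to a factor $O((\ln\ln(1/p))^{d-1})$.*

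The middle regime exists only for $d\ge3$. There our policy slows down and probes each cell along many parallel lines. Letting $\alpha\downarrow d/2$ shows that $\ln(1/p)$ in Proposition 2 cannot be replaced by any smaller power of it.

### 4.3 Trading off search and collection

Theorem 3 fixes the kernel as $u$ grows. On a very fine grid, a hotspot contains many locations, and visiting them takes time away from the search. For Matérn kernels we can quantify this at every resolution.

Let $\kappa_\nu$, $\nu>0$, be the correlation function on $\mathbb R^d$ with spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. For example, $\kappa_{1/2}(r)=e^{-r}$.

**Theorem 5.** *Let $\kappa(r)=\kappa_\nu(r/\ell)$ and $W=\omega(\ell\ln u)^{d-1}$. For every $\varepsilon>0$ there is $u_0=u_0(\varepsilon,\nu,\sigma,d)$ such that, for all $u\ge u_0$, all $\ell\ge1$ and all sufficiently large $B$,*

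$$\frac{1-\varepsilon}{p+1/W}\le G\le\frac{1+\varepsilon}{p+1/W}.$$

*The upper bound requires only $B\ge u\ell$.*

Thus the optimal long-run fraction of steps that reach a new hot location is asymptotic to $pW/(1+pW)$. This is the disc equation of Holling [1959], which describes a forager with a given search rate and handling time. Theorem 5 derives the search rate from the field and shows that no policy beats the equation. In particular, the bound $1/p$ has the correct order exactly when $W=\Omega(1/p)$.

## 5 Multi robot hotspot sampling

Consider $k$ robots, each with budget $B$, whose starting locations are chosen before any observation. They share all observations instantly, and each hot location counts once. Let $G_k$ be the supremum of their utility divided by $kBp$.

**Theorem 6.** *Theorems 3, 4 and 5 hold for $G_k$, uniformly in $k$. The lower bounds are attained by robots that never communicate.*

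So communication improves the utility by only a factor $1+o(1)$ in the settings of Theorems 3 and 5.

## 6 Case studies

For fixed kernels in the plane and the budgets above, the theorems give the following values.

| Kernel | $\kappa(r)$ | Adaptivity gap |
|---|---|---|
| Squared exponential | $e^{-r^2/(2\ell^2)}$ | $(2+o(1))\,\ell\sqrt{\ln\ln(1/p)}$ |
| Matérn, any $\nu$ | $\kappa_\nu(r/\ell)$ | $(1+o(1))\,\ell\ln\ln(1/p)$ |
| Rational quadratic, $\alpha>1$ | $(1+r^2/\ell^2)^{-\alpha/2}$ | $\Theta((\ln(1/p))^{1/(2\alpha-1)})$ |
| Rational quadratic, $\alpha<1$ | $(1+r^2/\ell^2)^{-\alpha/2}$ | $\Theta((\ln(1/p))^{1/\alpha})$ |

Each entry is also an approximation guarantee for every policy that does at least as well as the best fixed path. This includes NAIVE with an exact nonadaptive planner and a free finishing location.

## 7 Conclusions

The value of adaptivity in hotspot sampling is governed by the tail of the kernel. For Matérn and squared exponential kernels, it is at most doubly logarithmic in the rarity of the hotspots, and a straight patrol with local searches captures all of it to first order.

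Our sharp results are asymptotic in the threshold and assume a known kernel on an unobstructed grid. The exact order at the critical exponents of Theorem 4 remains open.

## APPENDIX

We prove every upper bound for $k$ robots, with $N=kB$ observations in total. Constants $c,C>0$ may depend on $d,\kappa,\sigma$ and a fixed small $\varepsilon$, but not on $u,B,k$. Constants in $O(\varepsilon)$ depend only on $d$.

The normal hazard rate is increasing and is at most $u+1/u$ at $u$. Hence

$$\bar\Phi(u-\delta)\le p\,e^{2u\delta}\qquad(u\ge1,\ \delta\ge0).\tag{2}$$

### Proof of Proposition 1

Let $z_1,\dots,z_n$, $n\le N$, be the distinct locations in order of first visit. Let $\Sigma_t=L_tL_t^{\top}$ be the Cholesky factorization of the prior covariance matrix evaluated at $z_1,\dots,z_t$. For a function $h$ on the locations, let $a_t(h)$ be the last coordinate of $L_t^{-1}(h(z_1),\dots,h(z_t))^\top$. Put $a_t(h)=0$ for $t>n$.

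Let $\zeta_t=a_t(X)$ for $t\le n$, and use fresh standard normals for $t>n$. Write $K_v=\operatorname{Cov}(X_\cdot,X_v)$. Each location is determined by the earlier observations, so successive Gaussian conditioning gives three facts:

- The $\zeta_t$ are independent standard normals.
- For deterministic $h$, the coefficient $a_t(h)$ is determined by $\zeta_1,\dots,\zeta_{t-1}$.
- Given all the $\zeta_t$, the variable $X_v$ is normal with mean $\sum_ta_t(K_v)\zeta_t$ and variance $1-\sum_ta_t(K_v)^2$.

Using independent Brownian bridges, construct a Brownian motion $Z$ on $[0,N]$ with $Z_t-Z_{t-1}=\zeta_t$ at integer times. Define

$$M_t(h)=\int_0^ta_{\lceil s\rceil}(h)\,dZ_s.$$

This is a continuous martingale, linear in $h$, with total quadratic variation

$$Q(h)=\mathbf h^\top\Sigma_n^{-1}\mathbf h=\sup_{\mathbf c\ne0}\frac{(\mathbf c^\top\mathbf h)^2}{\mathbf c^\top\Sigma_n\mathbf c},\qquad \mathbf h=(h(z_i))_{i\le n}.\tag{3}$$

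The martingale $M_t(v)$ of Section 3 is $M_t=M_t(K_v)$.

For real $y$, the third fact gives $\mathbb E[e^{iyX_v}\mid Z]=\exp(iyM_N-y^2(1-\langle M\rangle_N)/2)$. The same expression with $t$ in place of $N$ is a bounded martingale. By optional stopping, the conditional law of $X_v$ at any stopping time $T\le N$ is normal with mean $M_T$ and variance $1-\langle M\rangle_T$.

If $v$ is visited and hot, then $M_N=X_v>u$, so $M$ hits $\delta=\eta/u\le u$. At the hitting time, the conditional probability of $X_v>u$ is at most $\bar\Phi(u-\delta)$. By (2), this is at most $e^{2\eta}p$. Summing over $v$ proves the claim. □

### Proof of Proposition 2

By Doob's inequality and (3),

$$P\big(\sup_tM_t(h)\ge\delta\big)\le\frac{\mathbb EQ(h)}{\delta^2},\qquad Q(h)\le\frac1\lambda\sum_{i\le n}h(z_i)^2.\tag{4}$$

Thus $\sum_vQ(K_v)\le N\Lambda/\lambda$. Apply Proposition 1 with $\eta=1$, and use $u^2\le2\ln(1/p)$ and $2e^2<15$. □

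Summing the information over candidate locations in this way is familiar from lower bounds for adaptive sensing [Arias-Castro *et al.*, 2013; Scarlett *et al.*, 2017].

### Tools for the upper bounds

By (1) and Poisson summation, the field has spectral density

$$S(\xi)=\int\sum_{z\in\mathbb Z^d}(\pi/t)^{d/2}e^{-|\xi+2\pi z|^2/(4t)}\,\mu(dt),\qquad\xi\in[-\pi,\pi]^d.\tag{5}$$

The term $z=0$ shows that $S\ge\lambda$ for some $\lambda>0$, so (4) applies. Differentiating (1) and absorbing polynomial factors into the exponential gives, for every partial derivative of order $i$,

$$|\partial^iK(x)|\le C_{i,\varepsilon}|x|^{-i}\kappa((1-\varepsilon)|x|)\qquad(x\ne0,\ 0<\varepsilon<1).\tag{6}$$

Let $b_i(r)$ count the points of $\mathbb Z^i$ with norm at most $r$, and put $\tau(r)=b_{d-1}(r)+b_d(r)/B$. Let $\mathcal T_r$ be the set of locations within distance $r$ of a visited location. For $h_v=h(\cdot-v)$, define

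$$D(h,\delta)=\frac1N\sum_vP\big(\sup_tM_t(h_v)\ge\delta\big).$$

Say that $h$ has *radius* $r$ if $h(x)=0$ for $|x|>r$.

**Lemma 7.**

*(a) $|\mathcal T_r|\le N\tau(r)$. If $h$ has radius $r$, then $M(h_v)\equiv0$ for $v\notin\mathcal T_r$, and so $D(h,\delta)\le\tau(r)$.*

*(b) $D(h,\delta)\le\|h\|_2^2/(\lambda\delta^2)$.*

*(c) If $h$ has radius $r$ and $Q(h_v)\le q$ always, then for every integer $m\ge1$,*

$$D(h,\delta)\le C_m\,q^{m-1}\delta^{-2m}\min\{q\tau(r),\ \|h\|_2^2/\lambda\}.$$

*Proof.* A unit move of a ball adds at most one point on each grid line parallel to the move, and hence at most $b_{d-1}(r)$ points. Each starting location contributes at most $b_d(r)$. For $v\notin\mathcal T_r$, the function $h_v$ vanishes at all visited locations. This proves (a).

Summing (4) over $v$ proves (b).

For (c), use Markov's inequality and the Burkholder–Davis–Gundy inequality $\mathbb E\sup_t|M_t|^{2m}\le C_m\mathbb EQ^m$ [Revuz and Yor, 1999]. Then use $Q^m\le q^{m-1}Q$ and $\sum_vQ(h_v)\le\min\{q|\mathcal T_r|,\,N\|h\|_2^2/\lambda\}$. □

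Suppose $K=\sum_{j\ge0}h^{(j)}$, with finitely many nonzero terms at each point. Proposition 1, linearity and a union bound give

$$\frac U{Np}\le e^{2\eta}\sum_{j\ge0}D(h^{(j)},\delta_j)\qquad\text{if }\sum_{j\ge0}\delta_j\le\eta/u.\tag{7}$$

If $h^{(0)}$ has radius $r$, treating $v\in\mathcal T_r$ separately gives

$$\frac U{Np}\le e^{2\eta}\Big(\frac{\mathbb E|\mathcal T_r|}N+\sum_{j\ge1}D(h^{(j)},\delta_j)\Big)\qquad\text{if }\sum_{j\ge1}\delta_j\le\eta/u.\tag{8}$$

### Tools for the lower bounds

Let $P_v=P(\cdot\mid X_v>u)$, so that $U=p\sum_vP_v(v\text{ is visited})$. Since $X-X_vK_v$ is independent of $X_v$, we can realize $P_v$ as

$$X=X'+\theta K_v,\qquad\theta=\zeta-X'_v.\tag{9}$$

Here $X'$ is an unconditioned copy of the field, and $\zeta$ is an independent standard normal conditioned to exceed $u$. With probability $1-o(1)$, we have $\theta\in[u/2,2u]$.

We assign independent sensor noise in advance to every measurement that a policy might make. Under (9), each possible average is then a *signal*, contributed by $\theta K_v$, plus a centered Gaussian *error*.

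Suppose $\mathcal P_j$ can be visited in $t_j\ge2^j$ steps. Let $V_j$ be the unconditioned variance of a level-$j$ probe, and put $\kappa_j=\kappa(\sqrt d\,2^j)$.

**Lemma 8.** *HOME($J$) takes at most $C\sum_{j\le J}t_j$ steps. If it starts at a fixed location within $\rho2^J$ of $v$, then under $P_v$ it misses $v$ with probability at most*

$$o(1)+Cu^{-2}\sum_{j\le J}V_j/\kappa_j^2.$$

*Proof.* Stage $j$ probes $O(1)$ cells, all within $O(2^j)$ of the robot. This gives the time bound.

Let $\mathcal C_j$ be the family of level-$j$ cells having a location within $2\rho2^j$ of $v$. It is deterministic and has bounded size. By Chebyshev's inequality, outside an event of the stated probability, $\theta\ge u/2$ and, for each $j\le J$, every error in $\mathcal C_j$ has absolute value below $u\kappa_j/8\le\theta\kappa_j/4$.

On this good event, suppose $|x-v|\le\rho2^j$ before stage $j$. Then all probed cells lie in $\mathcal C_j$, and one of them contains $v$. That cell has average above $3\theta\kappa_j/4$. A probed cell with no location within $A\sqrt d\,2^j$ of $v$ has signal at most $\theta\kappa_j/2$, so its average is below $3\theta\kappa_j/4$. The new $x$ is therefore within $(A+1)\sqrt d\,2^j=\rho2^{j-1}$ of $v$. By induction, stage 0 probes the cell $\{v\}$. □

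### Proof of Theorem 3

The kernel is positive and decays faster than every power. So $R$ exists for large $u$, and $R\to\infty$.

*Upper bound.* Put $r=(1+\varepsilon)R$. Let $h^{(0)}$ be $K$ restricted to $|x|\le r$, and let $h^{(1)}=K-h^{(0)}$. Summing over dyadic shells gives $\|h^{(1)}\|_2^2\le Cr^d\kappa(r)^2$. By Lemma 7(b) and the definition of $R$,

$$D(h^{(1)},\varepsilon/u)\le CR^{d-1}\kappa(r)^2/\kappa(R)^2=o(R^{d-1}).$$

Also $\tau(r)=(1+o(1))\omega r^{d-1}$. Now (8) with $\eta=\varepsilon$ gives $G\le(1+O(\varepsilon))\omega R^{d-1}$ for large $u$.

*Lower bound.* We have $t_j=2^j$ and $V_j\le C2^{-j}$, because $\sum_i\kappa(i)<\infty$. The terms $2^{-j}/\kappa_j^2$ eventually grow at least geometrically. The choice of $J$ gives $2^J\ge R/\rho$ and $\sqrt d\,2^J\le R/2$. By Lemma 8, HOME takes $O(R)$ steps and fails with probability at most

$$o(1)+C\kappa(R)^2/\kappa(R/2)^2=o(1).$$

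Put $m=\lceil\varepsilon R\rceil$ and $y=u\kappa((1-\varepsilon)R)/4$. The error of a patrol segment has variance at most $C/m$, while

$$my^2\ge\frac{\varepsilon}{16}\,\frac{\kappa((1-\varepsilon)R)^2}{\kappa(R)^2}\to\infty.$$

Call a segment *bad* if its error exceeds $y/2$ in absolute value. Each segment is bad with the same probability $\gamma=o(1)$.

Fix $v=(v_1,v')$ with $0\le v_1\le(1-2\varepsilon)B$ and $|v'|\le(1-3\varepsilon)R$. Work under (9), on the event $\theta\in[u/2,2u]$. The segment containing $(v_1,0)$ lies within $(1-\varepsilon)R$ of $v$, so its signal is at least $2y$. Unless it is bad, it triggers HOME. Ignoring the budget, this run is triggered and visits $v$ with probability $1-o(1)$.

It remains to check the budget. A segment farther than $2R$ from $v$ has signal at most $2u\kappa(2R)\le y/2$, so it triggers HOME only if it is bad. Only $O(1/\varepsilon)$ segments are closer. The time spent in HOME up to and including the run for $v$ is thus bounded by a random variable with mean at most

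$$CR\big(1/\varepsilon+\gamma(B/m+1)\big)=o(B).$$

By Markov's inequality, with probability $1-o(1)$ that run ends by time $(1-2\varepsilon)B+m+\varepsilon B\le B$.

Hence $P_v(v\text{ is visited})=1-o(1)$, uniformly over at least $(1-O(\varepsilon))B\omega R^{d-1}$ locations. Let $\varepsilon\to0$. □

### Proof of Theorem 4

*Upper bound for $\alpha>d/2$.* Split $K$ at radius $r=u^{2/(2\alpha-1)}\le B$, as above. Then (8) with $\eta=1$ and Lemma 7 give

$$G\le C(r^{d-1}+u^2r^{d-2\alpha})=O(u^{2\beta}).$$

*Upper bound for $\alpha\le d/2$.* We first show that

$$S(\xi)\ge c|\xi|^{\alpha-d}.\tag{10}$$

By (1), $\mu((0,t])\le e\,\kappa(t^{-1/2})\le Ct^{\alpha/2}$. Therefore, for $0<a<b$,

$$\kappa(r)\le Ca^{\alpha/2}r^{-\alpha}+\mu([a/r^2,b/r^2])+e^{-3b/4}\kappa(r/2).$$

Fixing $a$ small and $b$ large gives $\mu([a/r^2,b/r^2])\ge cr^{-\alpha}$ for large $r$. Taking $r=1/|\xi|$ in the term $z=0$ of (5) proves (10) near the origin. Elsewhere it follows from $S\ge\lambda$.

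Put $r_j=2^ju^{2/\alpha}$ and $H=\min\{r_0^{d-1},r_0^{d-\alpha}\}=u^{2\beta}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. Define

$$h^{(0)}(x)=K(x)\chi(x/r_0),\qquad h^{(j)}(x)=K(x)\big(\chi(x/r_j)-\chi(x/r_{j-1})\big).$$

Let $h=h^{(j)}$ with $j\ge1$. It is supported on $r_j/4\le|x|\le r_j$, so $\|h\|_2^2\le Cr_j^{d-2\alpha}$. By (6), its $d$-th forward differences $\nabla_i^dh$ in each coordinate are $O(r_j^{-\alpha-d})$, and they are supported on $O(r_j^d)$ points. By (10),

$$1/S(\xi)\le Cr_j^{\alpha-d}\big(1+(r_j|\xi|)^{2d}\big).$$

Apply Cauchy–Schwarz to (3) in Fourier space, and then Parseval's identity:

$$Q(h_v)\le C\int\frac{|\hat h|^2}{S}\le Cr_j^{\alpha-d}\Big(\|h\|_2^2+r_j^{2d}\sum_{i=1}^d\|\nabla_i^dh\|_2^2\Big)\le Cr_j^{-\alpha}=:q_j.$$

Here $q_j=C2^{-j\alpha}u^{-2}$. Since $B\ge r_0$,

$$\min\{q_j\tau(r_j),\ \|h^{(j)}\|_2^2/\lambda\}\le C2^{jd}u^{-2}H.$$

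Choose $\delta_j=c2^{-j\alpha/4}/u$ with $\sum_{j\ge0}\delta_j=1/u$. Lemma 7(c) gives

$$D(h^{(j)},\delta_j)\le C_m\,2^{j(d-\alpha(m-2)/2)}H.$$

For a fixed $m>2+2d/\alpha$, these terms sum to $O(H)$.

Finally, Lemma 7(a,b) gives $D(h^{(0)},\delta_0)\le C\min\{r_0^{d-1},u^2\|h^{(0)}\|_2^2\}$. The squared norm is $O(r_0^{d-2\alpha})$ if $\alpha<d/2$, and $O(\ln u)$ if $\alpha=d/2$. By (7), $G=O(H)$ in the first case and $G=O(H\ln u)$ in the second.

*Lower bounds.* A segment has $V_j\le C2^{-j}\sum_{0\le i<2^j}\kappa(i)$.

For $1<\alpha<d/2$ we use a comb instead. Put $L=2^j$ and $g=\lceil L^{(d-\alpha)/(d-1)}\rceil$. Let $\mathcal P_j$ consist of the points of $\{0,\dots,L-1\}^d$ whose last $d-1$ coordinates are multiples of $g$. It has $\Theta(L^{\alpha-1})$ lines of $L$ points each, so we may take $t_j=\Theta(L^\alpha)$.

The correlations of a point of the comb with its own line sum to $O(1)$. Those with a line at distance $y$ sum to $O(y^{1-\alpha})$. Its correlations with the whole comb therefore sum to at most

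$$C+Cg^{1-\alpha}(L/g)^{d-\alpha}=O(1).$$

Hence $V_j=O(L^{-\alpha})$. We choose $J$ as follows.

| Range | $\mathcal P_j$ | Order of $t_j$ | $V_j/\kappa_j^2$ | Order of $2^J$ |
|---|---|---|---|---|
| $\alpha<1$ | segment | $2^j$ | $O(2^{j\alpha})$ | $u^{2/\alpha}$ |
| $\alpha=1$ | segment | $2^j$ | $O((j+1)2^j)$ | $u^2/\ln u$ |
| $1<\alpha<d/2$ | comb | $2^{j\alpha}$ | $O(2^{j\alpha})$ | $u^{2/\alpha}$ |
| $\alpha\ge d/2$, $\alpha>1$ | segment | $2^j$ | $O(2^{j(2\alpha-1)})$ | $u^{2/(2\alpha-1)}$ |

With a sufficiently small constant in the last column, the failure probability in Lemma 8 is at most $1/2$. Moreover, one run of HOME and a move to the next level-$J$ cell take at most $Ct_J\le B$ steps.

Run HOME($J$) from the corners of successive level-$J$ cells along the first axis. At least $cB/t_J$ runs finish. Each $v$ in the corresponding cells is visited with $P_v$-probability at least $1/2$. Thus $G\ge c2^{Jd}/t_J$. This is $\Omega(u^{2\beta})$, except for a loss of $(\ln u)^{d-1}$ at $\alpha=1$. □

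### Proof of Theorem 5

In this proof, constants and $o(1)$ terms are uniform in $\ell\ge1$. Put $R=\ell\ln u$. We use two standard Matérn estimates: $\kappa_\nu(r)=e^{-(1+o(1))r}$ as $r\to\infty$, and $1-\kappa_\nu(r)\le Cr^a$ with $a=\min(\nu,1)$.

*Upper bound.* Let $y=(1+\varepsilon)\ln u$. Fix a smooth $\psi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. On $\mathbb R^d$, define

$$g_0(x)=\kappa_\nu(|x|)\psi(|x|-y),\qquad g_j(x)=\kappa_\nu(|x|)\big(\psi(|x|-y-j)-\psi(|x|-y-j+1)\big).$$

Put $h^{(j)}=g_j(\cdot/\ell)$. These functions sum to $K$, and $h^{(j)}$ has radius $\ell(y+j+1)$.

For $j\ge1$, apply Cauchy–Schwarz to (3) with the spectral density on $\mathbb R^d$:

$$Q(h^{(j)}_v)\le C\int|\hat g_j(\xi)|^2(1+|\xi|^2)^{\nu+d/2}d\xi\le Ce^{-2(1-\varepsilon/4)(y+j)}\le Cu^{-2-\varepsilon}e^{-j}.$$

For the second inequality, bound the integral by the squared $L^2$ norms of the derivatives of $g_j$ up to order $\lceil\nu+d/2\rceil$. Then apply (6), with $\varepsilon/8$, on the shell $\big||x|-y-j\big|\le1$ that supports $g_j$.

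Take $\delta_j=\varepsilon/(2uj^2)$. Since $B\ge u\ell$, we have $\tau(\ell(y+j+1))\le Cj^dW$. Lemma 7(c) with $m=1$, using the first term of the minimum, gives $\sum_{j\ge1}D(h^{(j)},\delta_j)\le Cu^{-\varepsilon}W$. By (8), with $r=\ell(y+1)$,

$$U\le e^{2\varepsilon}p\,\big(\mathbb E|\mathcal T_r|+o(NW)\big).\tag{11}$$

We next show that visits to hot locations add little to $\mathcal T_r$, by a lattice animal argument (cf. Cox *et al.* [1993]). Partition space into boxes $\ell(z+[0,1)^d)$. One robot visits a face-connected set of at most $n=\lceil CB/\ell\rceil$ boxes that contains its starting box. There are at most $C^n$ such sets $\mathcal A$.

Let $X_b^*$ be the maximum of $|X|$ in box $b$. Dudley's entropy bound and $1-\kappa_\nu(r)\le Cr^a$ give $\mathbb EX_b^*\le C$. For fixed $\mathcal A$, the sum $\sum_{b\in\mathcal A}X_b^*$ is a maximum of centered Gaussians $\sum_b\pm X_{x_b}$ with $x_b\in b$. Each of them has variance at most $Cn$, by the exponential decay of $\kappa_\nu$. The Borell–TIS inequality [Adler and Taylor, 2007] gives

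$$P\Big(\sum_{b\in\mathcal A}X_b^*>Cn+t\Big)\le e^{-t^2/(Cn)}.$$

A union bound yields $\mathbb E\max_{\mathcal A}\sum_{b\in\mathcal A}X_b^*\le Cn$. So the expected number of visited boxes that contain a hot location, over all robots, is at most $CN/(\ell u)$.

All visits to hot locations in one box together add at most $Cr^d$ points to $\mathcal T_r$. The expected number of other visits is at most $N-U$, and each adds at most $b_{d-1}(r)$ points unless it is a starting location. Therefore

$$\mathbb E|\mathcal T_r|\le kb_d(r)+(N-U)b_{d-1}(r)+\frac{CNr^d}{\ell u}\le(1+O(\varepsilon))W(N-U)+o(NW).$$

With (11), the fraction $f=U/N$ satisfies $f\le(1+O(\varepsilon))\,pW(1-f+o(1))$. Hence $f\le(1+O(\varepsilon))\,pW/(1+pW)$.

*Lower bound.* Partition the grid into cubic cells of side $g=\lceil\ell u^{-5/a}\rceil$, with corners in $g\mathbb Z^d$. Two locations in a cell are at distance at most $\sqrt d(g-1)$, so their correlation is at least $1-Cu^{-5}$. Also $g=o(R)$ and $R/g\le u^{O(1)}$.

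Put $m=g\lceil\varepsilon R/g\rceil$. *Slab* $i$ is the union of the cells whose corner $(w_1,w')$ satisfies $im\le w_1<(i+1)m$ and $|w'|\le(1-3\varepsilon)R$. It has at most $u^{O(1)}$ cells and exactly $mW'$ locations, where $W'=(1-O(\varepsilon))W$. It lies within $(1-\varepsilon)R$ of its *base* $(im,0)$.

In round $i$, the robot observes the base once. If the result exceeds $u^{\varepsilon/2}$, it inspects every cell of the slab and returns. To inspect a cell, it averages $\lceil u^4\rceil$ observations at the corner, and sweeps the whole cell if the average exceeds $u-\varepsilon/u$. The round ends with the walk to the next base. Let $T_i$ be its duration, and let $H_i$ count the hot locations in the cells swept.

An inspection of the slab occurs with probability at most $\exp(-u^\varepsilon/(2+2\sigma^2))$. It costs at most $u^{O(1)}R$ steps, plus $g^d$ for each cell swept. A corner average, with its noise assigned in advance, has variance at most $1+\sigma^2u^{-4}$. By (2), it exceeds $u-\varepsilon/u$ with probability at most $e^{3\varepsilon}p$ for large $u$. Hence

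$$\mathbb ET_i\le m\big(1+o(1)+e^{3\varepsilon}pW'\big).$$

Now fix $v$ in the slab and work under $P_v$. By (9), with probability $1-o(1)$ the signal at the base is at least $\frac u2\kappa_\nu((1-\varepsilon)\ln u)=u^{\varepsilon-o(1)}$, and the inspection occurs. Regressing on $X_v$ shows that the corner average of the cell of $v$ is at least $u-Cu^{-4}$ plus a centered Gaussian with standard deviation $O(u^{-2})$. So this cell is swept with probability $1-o(1)$, and

$$\mathbb EH_i\ge(1-o(1))\,pmW'.$$

A stationary Gaussian field whose covariance tends to zero is mixing. Without a budget, the sequence $(T_i,H_i)$ is thus stationary and ergodic, and it is bounded for fixed $u$ and $\ell$. The slabs are disjoint. The ergodic theorem and bounded convergence give

$$\liminf_{B\to\infty}\frac UB\ge\frac{\mathbb EH_0}{\mathbb ET_0}\ge(1-O(\varepsilon))\frac{pW}{1+pW}.$$

Dividing both bounds by $p$ and rescaling $\varepsilon$ completes the proof. □

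### Proof of Theorem 6

The upper bounds were proved for $k$ robots with shared observations, with constants independent of $k$. Each lower bound counts only locations within a fixed distance of the robot's axis. Start the robots on parallel axes so far apart that these sets are disjoint, and let each run the single robot policy on its own observations. By stationarity and linearity of expectation, the $k$ lower bounds add. □
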